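# The Exact Cost of Unknown Constraints in Pure Exploration at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner pulls arms that return a reward and a vector of costs. It must recommend a mixed policy that is feasible and $r$-optimal with probability $1-\delta$. Existing instance-optimal results for this problem concern linear constraints and the limit $\delta\to0$. We determine the optimal sample complexity, with its exact constant, at every fixed $\delta$ as $r\to0$. The constraint set may be any closed convex set with nonempty interior, and the noise laws may be unknown. The answer is $H_\delta/r^2$, where $H_\delta$ is given by the Gaussian measure of the cap that the Lagrange multiplier cuts from the tangent cone of the constraints. First, we show that no algorithm beats this constant, on average over dyadic tolerances, outside a null set of instances. Second, we give a two-batch algorithm that is correct on all instances and attains the constant on almost all of them. Finally, we evaluate $H_\delta$. It can exceed the prediction of the characteristic time by a factor logarithmic in the number of linear constraints, and linear in the dimension of a conic constraint.

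## 1 Introduction

In fixed-confidence pure exploration, an agent samples the arms of a bandit until it can answer a question with error probability at most $\delta$. The usual measure of hardness is the characteristic time $T^\star$: optimal algorithms use about $T^\star\log(1/\delta)$ samples as $\delta\to0$ (Garivier and Kaufmann, 2016). This limit can be misleading at the confidence levels used in practice (Simchowitz et al., 2017), where results are typically sharp only up to constant or logarithmic factors.

**Pure Exploration under Constraints.** Carlsson et al. (2024) identify the best mixed policy under known linear constraints. Das and Basu (2026) let the constraints be unknown. They relax the goal to an $r$-optimal feasible policy and propose Lagrangian algorithms. They leave open the lower bound under joint reward and cost feedback, and the extension to non-linear constraints.

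Das, Azize and Basu (2027) show that $r=0$ is impossible once a constraint is active. Building on Poiani et al. (2026), they derive the characteristic time $T^\star_r$ for linear constraints. They match it for Gaussian arms as $\delta\to0$, up to a discretisation of the answers.

The tolerance $r$ is thus a concession, which one wants as small as possible, while $\delta$ is typically $0.1$ or $0.01$. In that regime the characteristic time gives the wrong answer.

*Example.* Take unit Gaussian noise and multipliers that sum to one. With one active constraint and $\delta=0.01$, the characteristic time predicts $36.8/r^2$ samples, and the optimum is $26.5/r^2$. With $m$ equal multipliers it predicts at most $36.8/r^2$, and the optimum grows like $1.98\log(m)/r^2$ (Section 5).

We therefore ask:

> 1. *How many samples do unknown constraints cost at a given confidence level?*
> 2. *Can one algorithm pay exactly this price, for non-linear constraints and unknown noise?*

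**Our Contributions.**

1. *A lower bound at every confidence level.* We define a constant $H_\delta$ from the Lagrange multiplier. It is a local minimax lower bound at every regular instance, and a lower bound on the cost averaged over tolerances at almost every individual instance (Theorem 1).
2. *A matching algorithm.* LACE uses at most $(H_\delta+o(1))/r^2$ samples in expectation at every regular instance (Theorem 3). It needs only a bound on fourth moments. Almost every instance is regular, whatever the convex constraint set (Lemma 1).
3. *The value of the constant.* We give a closed form for smooth constraints. For linear constraints we express $H_\delta$ through an entropy-like functional of the multipliers (Theorem 2).

**Related Work.** Several ingredients are classical. Two-stage sampling is due to Stein (1945). Stein and Wald (1947) and Wolfowitz (1950) showed that sequential stopping does not help to estimate a normal mean of known variance. Local minimax and almost-everywhere bounds go back to Hájek (1972) and Le Cam (1953), and averaged almost-everywhere bounds to Rissanen (1984). Our sensitivity analysis is in the style of Bonnans and Shapiro (2000). Xue et al. (2022) calibrate empirical constraints to a prescribed satisfaction probability in the offline setting. We know of no earlier exact constant at fixed $\delta$ for constrained policy identification.

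## 2 Exploration under Unknown Constraints

**Problem Formulation.** There are $K$ arms. Pulling arm $a$ returns an independent draw from a law $\nu_a$ on $\mathbb R^{1+d}$, consisting of a reward and $d$ costs. Its mean is $\theta_a=(\mu_a,A_a)$ and its covariance is $\Sigma_a$, whose cost block is $S_a$. We write $\theta=(\mu,A)$, and $|\cdot|$ is the Euclidean or Frobenius norm.

A closed convex set $\mathcal C\subseteq\mathbb R^d$ is known. The optimal value and the set of *good* policies are
$$
v(\theta)=\max\{\mu^\top\pi:\pi\in\Delta_K,\ A\pi\in\mathcal C\},\qquad
\Pi^r(\theta)=\{\pi\in\Delta_K: A\pi\in\mathcal C,\ \mu^\top\pi\ge v(\theta)-r\}.
$$

**Assumption 1.** The arm laws belong to a class $\mathcal P$ with the following properties.

(a) Every law in $\mathcal P$ has a positive definite covariance and satisfies $\mathbb E|X|^4\le B$, for a known $B$.

(b) For every $P\in\mathcal P$ and all small $z$, the tilt $P^z(dx)\propto e^{z^\top x}P(dx)$ exists and belongs to $\mathcal P$.

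An *instance* is a $\nu\in\mathcal P^K$ that is *strictly feasible*: $A\pi\in\operatorname{int}\mathcal C$ for some policy $\pi$. For $z=(z_a)_a$, we write $\nu^z=(\nu_a^{z_a})_a$.

Part (b) is used only for lower bounds. The class may consist of all laws on a cube with nonsingular covariance. It may also consist of the Gaussians with a fixed covariance and mean in a bounded open set, for which tilting shifts the mean.

**Definition 1.** Let $r,\delta\in(0,1)$. An algorithm samples adaptively, may randomise, stops at an almost surely finite time $\tau_r$, and recommends $\hat\pi$. It is *$(1-\delta)$-correct* if $\mathbb P_\nu(\hat\pi\in\Pi^r(\theta))\ge1-\delta$ on every instance.

**Goal.** For fixed $\delta$, minimise $r^2\,\mathbb E_\nu[\tau_r]$ as $r\to0$.

### 2.1 Extension of Prior Bandit Problems

**a. Linear constraints.** The choice $\mathcal C=(-\infty,0]^d$ gives the constraints of Das and Basu (2026).

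**b. Non-linear constraints.** A general $\mathcal C$ gives the convex knapsacks of Agrawal and Devanur (2014). Examples are a norm bound on disparities between groups and a linear matrix inequality.

## 3 The Lagrangian Cap and the Lower Bound

### 3.1 Local Geometry of the Good Policies

The Lagrangian is
$$
\mathcal L_\theta(\pi,y)=\mu^\top\pi-y^\top A\pi+\sup_{x\in\mathcal C}y^\top x .
$$
Under strict feasibility it has a saddle point, with value $v(\theta)$. A pair $(\pi^\star,y)$ is a saddle point exactly when

- $x^\star=A\pi^\star$ lies in $\mathcal C$, and $y$ lies in the normal cone $N_{\mathcal C}(x^\star)$;
- $\pi^\star$ maximises $(\mu-A^\top y)^\top\pi$ over $\Delta_K$.

Let $\mathcal T$ be the tangent cone of $\mathcal C$ at $x^\star$. Let $\mathcal W$ be the space of vectors in $\mathbb R^K$ that sum to zero and vanish outside the support of $\pi^\star$.

**Definition 2.** A strictly feasible $\theta$ is *regular* if its saddle point is unique and $A\mathcal W+(\mathcal T\cap-\mathcal T)=\mathbb R^d$. An instance is regular if its mean is.

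For linear constraints, the second condition says that the active constraints are linearly independent on the face of $\Delta_K$ that contains $\pi^\star$.

**Lemma 1.** Lebesgue-almost every strictly feasible $\theta$ is regular.

The *Lagrangian cap* of a regular $\theta$ is
$$
\mathcal K=\{u\in\mathcal T:\ -y^\top u\le1\}.
$$
It is convex, contains $0$, and has nonempty interior. It is invariant under translation by $\mathcal T\cap-\mathcal T$. Regularity therefore gives:
$$
\text{for every } b\in\mathbb R^d \text{ there is } w\in\mathcal W \text{ with } \mathcal K-b=\mathcal K-Aw. \tag{1}
$$

For a perturbation $h=(h_\mu,h_A)$ of $\theta$, put $\xi(h)=h_A\pi^\star$. Let $\pi^\star(\lambda)$ be the optimal policy of least norm for the mean matrix $\lambda$, or the uniform policy if $\lambda$ has no feasible policy. The next lemma says that recommending a good policy amounts to covering $\xi(h)$ by a translate of $\mathcal K$.

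**Lemma 2.** Let $\theta$ be regular.

(a) Fix $M,\varepsilon>0$. For all small $r$ there is a continuous map $b_r:\Delta_K\to\mathbb R^d$ such that, whenever $|h|\le M$ and $|\lambda-\theta-rh|\le Mr^2$,
$$
\pi\in\Pi^r(\lambda)\ \Longrightarrow\ b_r(\pi)+\xi(h)\in(1+\varepsilon)\mathcal K .
$$

(b) Fix $w\in\mathcal W$ and a compact set $E\subseteq\{h:Aw+\xi(h)\in\operatorname{int}\mathcal K\}$. If $r$ and $|\lambda-\theta|$ are small enough, then
$$
\pi^\star(\lambda-rh)+rw\in\Pi^r(\lambda)\qquad\text{for all }h\in E .
$$

Both lemmas are proved in Appendix A.

### 3.2 The Lower Bound

If arm $a$ is pulled $n_a/r^2$ times, the error in estimating $A\pi^\star$, divided by $r$, has covariance
$$
V(n)=\sum_a(\pi_a^\star)^2S_a/n_a .
$$
The best chance that a Gaussian error of this kind lands in the cap, with budget $t>0$, is
$$
p(t)=\sup\Big\{\mathcal N\big(b,V(n)\big)(\mathcal K):\ b\in\mathbb R^d,\ n\in(0,\infty)^K,\ \textstyle\sum_an_a=t\Big\}. \tag{2}
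$$
Since $\mathcal K$ is convex, contains $0$ and has interior, $p$ is nondecreasing and tends to $1$.

Let $\bar p$ be the least concave majorant of $p$. Equivalently, $\bar p(t)$ is the supremum of $\mathbb E\,p(T)$ over finitely valued random budgets $T>0$ of mean $t$. Define
$$
H_\delta(\nu)=\inf\{t>0:\ \bar p(t)\ge1-\delta\}.
$$
By concavity, $\bar p(t)<1-\delta$ for $t<H_\delta$, and $\bar p(t)>1-\delta$ for $t>H_\delta$.

> **Theorem 1 (Lower bound).** Fix $\delta\in(0,1)$, and for each $r$ a $(1-\delta)$-correct algorithm.
>
> (i) At every regular instance $\nu$,
> $$\lim_{R\to\infty}\ \liminf_{r\to0}\ \sup_{|z|\le Rr}r^2\,\mathbb E_{\nu^z}[\tau_r]\ \ge\ H_\delta(\nu).$$
> (ii) Let $\nu$ be any instance and $r_j=2^{-j}$. For almost every $z$ in a neighbourhood of $0$, the instance $\nu^z$ is regular and
> $$\liminf_{J\to\infty}\ \frac1J\sum_{j=1}^Jr_j^2\,\mathbb E_{\nu^z}[\tau_{r_j}]\ \ge\ H_\delta(\nu^z).$$

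The proof is in Appendix B. For Gaussian arms, (ii) is a statement about almost every mean matrix. It implies $\limsup_{r\to0}r^2\mathbb E[\tau_r]\ge H_\delta$ there. Proposition 2 shows that the exceptional set cannot be removed.

### 3.3 Evaluating the Constant

Let $\Phi$ be the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Corollary 1 (Smooth constraints).** Let $\nu$ be regular, with $y\ne0$ and $\mathcal T$ a half-space. Then
$$
H_\delta=4z_{\delta/2}^2\,s^2,\qquad s=\sum_a\pi_a^\star\sqrt{y^\top S_ay}.
$$

*Proof.* The cap is the slab $-1\le y^\top u\le0$. By Cauchy–Schwarz, the infimum of $y^\top V(n)y$ at budget $t$ is $s^2/t$. Hence $p(t)=2\Phi(\sqrt t/(2s))-1$, which is concave. ∎

Now take linear constraints with a common cost covariance $S_a=S$, as in the additive noise model of Das and Basu (2026). Assume $y\neq0$, and let $i$ range over the constraints with $y_i>0$. Put
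$$
\Lambda=\sum_iy_i\sqrt{S_{ii}},\qquad q_i=y_i\sqrt{S_{ii}}/\Lambda .
$$
Let $Z$ be a centred Gaussian vector with unit variances and the correlations of $S$. Define
$$
F=\inf_b\Big\{q^\top b+\mathbb E\max_i(Z_i-b_i)\Big\}\ \ge 0.
$$
This is the dual form of Fernique's functional, the largest value of $\mathbb EZ_I$ over couplings of $Z$ with an index $I\sim q$.

> **Theorem 2 (Linear constraints).** At a regular instance of this model, the supremum over $n$ in (2) is approached as $n\to t\pi^\star$. Moreover:
>
> (i) For a universal $c>0$ and all $\delta\le1/4$,
> $$c\,\Lambda^2\big(F^2+\log(1/\delta)\big)\le H_\delta\le\Lambda^2\big(F+2\sqrt{2\log(2/\delta)}\big)^2 .$$
> (ii) For fixed $\delta$, $H_\delta/(\Lambda F)^2\to1-\delta$ along any sequence of such instances with $F\to\infty$.
>
> (iii) If $S$ is diagonal, then $\big|F-\sum_iq_i\sqrt{2\log(1/q_i)}\big|\le6$.

The proof is in Appendix D. The total mass of the multipliers sets the scale. Their spread adds a term that does not depend on $\delta$, and so disappears from any analysis that first sends $\delta$ to zero.

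## 4 Algorithm Design

Write $\ell=\log(1/r)$. The algorithm has three components and a safeguard.

**Component 1: Sampling and Stopping.** A *design* is a pair $(n,w)\in[1/\ell,\ell]^K\times\mathbb R^K$. It pulls arm $a$ exactly $\lceil n_a/r^2\rceil$ times and stops.

**Component 2: Recommendation.** With empirical means $\hat\theta$, the design recommends $\pi^\star(\hat\theta)+rw$, or an arbitrary policy if this vector is outside $\Delta_K$.

**Component 3: Planning.** Suppose that pilot estimates $\tilde\theta$ and $\tilde\Sigma_a\succeq0$ are given. The scaled errors that may cause failure are
$$
\mathcal B_w=\big\{h:\ \pi^\star(\lambda-rh)+rw\notin\Pi^r(\lambda)\text{ for some }\lambda\text{ with }|\lambda-\tilde\theta|\le r^{1/4}\big\}.
$$
Let $G$ have independent columns $G_a\sim\mathcal N(0,\tilde\Sigma_a/n_a)$. The *score* of the design is
$$
\mathbb E\min\{1,\ \ell\operatorname{dist}(G,\mathcal B_w)\}.
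$$
A *lottery* is a finitely supported distribution on designs. Its *cost* is the mean of $\sum_an_a$. It is *certified* if its mean score is at least $1-\delta+1/\ell$.

**Safeguard.** In rounds $k=1,2,\dots$, pull each arm $\lceil2K\sqrt B\,8^k/(\delta r^2)\rceil$ fresh times. If some policy is good for every $\lambda$ within $r2^{-k}$ of that round's empirical means, recommend it and stop.

> **Algorithm 1: LACE (LAgrangian Cap Explorer)**
>
> 1. If $r>r_0$, run the safeguard instead. The constant $r_0=r_0(\delta,K,d,B)$ is fixed in Appendix C.
> 2. Pull each arm $\lceil1/r\rceil$ times. Round the empirical means and covariances to a fixed countable $r$-net, keeping the covariances positive semidefinite. Call them $\tilde\theta,\tilde\Sigma_a$.
> 3. If no lottery is certified, run the safeguard.
> 4. Otherwise choose a certified lottery whose cost is within $r$ of the infimum. Draw a design from it and run that design on fresh samples.

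The rounding only serves to make the choice in step 4 measurable.

> **Theorem 3 (Optimality of LACE).** For all $r,\delta\in(0,1)$, LACE is $(1-\delta)$-correct and has finite expected stopping time on every instance. For fixed $\delta$, at every regular instance,
> $$\limsup_{r\to0}\ r^2\,\mathbb E_\nu[\tau_r]\le H_\delta(\nu).$$

The proof is in Appendix C.

**Implications.** Theorems 1 and 3 identify $H_\delta/r^2$ as the optimal sample complexity. To first order, neither sequential stopping nor knowledge of the noise law helps. In the setting of Theorem 2, the best allocation is the optimal policy itself.

## 5 Analysis of Gaussian Instances

In this section the arms are Gaussian with identity covariance. The characteristic time of Das, Azize and Basu (2027) is then given by
$$
(T_r^\star)^{-1}=\sup_{\pi\in\Pi^r(\theta),\ \omega\in\Delta_K}\ \inf_{\lambda:\ \pi\notin\Pi^r(\lambda)}\ \frac12\sum_a\omega_a|\lambda_a-\theta_a|^2 .
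$$

**Proposition 1.** At a regular instance with $y\ne0$, $r^2T_r^\star\to2/\varrho^2$, where $\varrho$ is the inradius of $\mathcal K$.

Thus $T^\star_r$ sees only the largest ball inside the cap, while $H_\delta$ depends on its whole shape.

To compare them, let $\mathcal C$ be a pointed cone and let $y$ lie in the interior of its polar. Take $K=d+1$ cost vectors with $0$ in the interior of their convex hull, and set $\mu_a=y^\top A_a$. This instance is regular, with $x^\star=0$ and multiplier $y$.

| Constraint set | Multiplier | $\lim_{r\to0} r^2T^\star_r$ | $H_\delta$ |
|---|---|---|---|
| $(-\infty,0]$ | $1$ | $8$ | $4z_{\delta/2}^2$ |
| $(-\infty,0]^m$ | $(1/m,\dots,1/m)$ | $2(1+m^{-1/2})^2$ | $\sim2(1-\delta)\log m$ |
| $\{(x_0,x')\in\mathbb R^{1+m}:\lvert x'\rvert\le-x_0\}$ | $(1,0,\dots,0)$ | $2(1+\sqrt2)^2$ | $\sim(1-\delta)m$ |

The equivalences hold as $m\to\infty$ at fixed $\delta$.

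**Proposition 2 (Exceptional instances).** Fix $\delta$. For each $m$, fix an instance $\nu$ from the last row. There are $(1-\delta)$-correct algorithms with $\limsup_{r\to0}r^2\mathbb E_\nu[\tau_r]=o(m)$.

So no lower bound that holds for every algorithm at every instance can reach $H_\delta$, even up to a constant factor. The proofs for this section are in Appendix E.

**Remark (Known constraints).** Take a regular instance with linear constraints and $y\neq0$, and let $r$ be small. Add $sy$ to every cost column, with $s|y|^2>r$. Every policy that is then feasible has reward below $v(\theta)-r$, so the two instances share no good policy. Letting $s\downarrow r/|y|^2$ in the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives, for $\delta<1/2$,
$$
\mathbb E[\tau_r]\ge2|y|^2\,\mathrm{kl}(\delta,1-\delta)/r^2 .
$$
The characteristic time for known linear constraints stays bounded as $r\to0$. Hence no correct algorithm attains it for small $r$, contrary to the guarantee stated in Das and Basu (2026, Theorem 7). We use no result of that paper.

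## 6 Discussion & Future Work

At fixed confidence and small tolerance, pure exploration under unknown convex constraints reduces to covering a Gaussian vector with a translate of the Lagrangian cap. In this regime, the reduction settles both questions left open by Das and Basu (2026).

Our limit keeps $K$, $d$ and $\delta$ fixed, so it does not replace the theory for fixed $r$ and $\delta\to0$. We give no rate of convergence, and we do not claim that the planning step runs in polynomial time. The constant at non-regular instances remains open.

## A Geometry of the Good Policies: Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

We use the following theorem of Drusvyatskiy and Lewis (2011). *If $f$ is a proper convex function on $\mathbb R^K$, then for almost every $\mu$ the function $f-\mu^\top(\cdot)$ has at most one minimiser $\pi$, and that minimiser satisfies $\mu\in\operatorname{ri}\partial f(\pi)$.* Here $\operatorname{ri}$ denotes relative interior. The sets below are Boolean combinations of projections of Borel sets, so they are Lebesgue measurable.

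**Step 1: The multiplier is almost always unique.** Fix $(\mu,A)$. On the open convex set of shifts $s\in\mathbb R^d$ for which $A+s\mathbf 1^\top$ is strictly feasible,
$$
v(\mu,A+s\mathbf 1^\top)=\min_y\Big\{\max_\pi\mathcal L_\theta(\pi,y)-y^\top s\Big\}.
$$
This function of $s$ is concave, and each multiplier $y$ gives a supergradient $-y$. Concave functions are differentiable almost everywhere. By Fubini's theorem, almost every strictly feasible $\theta$ has a unique multiplier.

**Step 2: Strict complementarity.** Fix a strictly feasible $A$, and apply the cited theorem to the indicator of the feasible set. For almost every $\mu$, the optimum $\pi^\star$ is unique, and $\mu$ lies in the relative interior of the normal cone of the feasible set at $\pi^\star$.

By strict feasibility, that cone is $N_{\Delta_K}(\pi^\star)+A^\top N_{\mathcal C}(x^\star)$. Relative interiors commute with sums and linear images. For both facts see Rockafellar (1970, Theorems 6.6, 23.8 and 23.9). So there is a multiplier with
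$$
y\in\operatorname{ri}N_{\mathcal C}(x^\star),\qquad\mu-A^\top y\in\operatorname{ri}N_{\Delta_K}(\pi^\star).
$$

**Step 3: The spanning condition.** Let $e$ be orthogonal to $A\mathcal W+(\mathcal T\cap-\mathcal T)$. Then $e\in\operatorname{span}N_{\mathcal C}(x^\star)$ and $A^\top e\in\mathcal W^\perp=\operatorname{span}N_{\Delta_K}(\pi^\star)$. In the situation of Step 2, $y+\varepsilon e$ is therefore a multiplier for small $\varepsilon$. If the multiplier is unique, then $e=0$.

So for each $A$, the set of $\mu$ for which $\theta$ has a unique multiplier but is not regular is null. Fubini's theorem and Step 1 finish the proof. ∎

### A.2 Proof of Lemma 2

**Step 1: Expansion of the value.** Let $\theta$ be strictly feasible. There are $\pi^\circ$ and $c>0$ such that $\mathcal C$ contains the ball of radius $c$ around $A'\pi^\circ$, for all $\theta'$ near $\theta$. A multiplier $y'$ of $\theta'$ satisfies
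$$
v(\theta')\ge\mathcal L_{\theta'}(\pi^\circ,y')\ge\mu'^\top\pi^\circ+c|y'| .
$$
So multipliers are locally bounded. For saddle points $(\pi',y')$ of $\theta'$ and $(\pi'',y'')$ of $\theta''$,
$$
\mathcal L_{\theta''}(\pi',y'')-\mathcal L_{\theta'}(\pi',y'')\le v(\theta'')-v(\theta')\le\mathcal L_{\theta''}(\pi'',y')-\mathcal L_{\theta'}(\pi'',y').
$$
Hence $v$ is Lipschitz near $\theta$.

Now let $\theta$ be regular. The saddle point conditions are closed, so saddle points of $\theta'$ converge to $(\pi^\star,y)$ as $\theta'\to\theta$. The last display then gives, uniformly for bounded $h$ as $\theta'\to\theta$ and $r\to0$,
$$
v(\theta'+rh)-v(\theta')=r\big(h_\mu^\top\pi^\star-y^\top\xi(h)\big)+o(r). \tag{3}
$$

**Step 2: Part (a).** Fix $u_0\in\operatorname{int}\mathcal T$ with $-y^\top u_0\le\varepsilon/2$. Put $b=(A\pi-x^\star)/r$ and $b_r(\pi)=b+u_0$.

Consider any sequence $r\to0$ with $h$, $\lambda$ and $\pi\in\Pi^r(\lambda)$ as in the statement. Limit points of $\pi$ are optimal for $\theta$, so $\pi\to\pi^\star$. Feasibility for $\lambda$ and the inclusion $\mathcal C\subseteq x^\star+\mathcal T$ give
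$$
b+\xi(h)+o(1)\in\mathcal T .
$$
The saddle point conditions give $\mu^\top\pi\le v(\theta)+ry^\top b$. So the reward of $\pi$ under $\lambda$ is at most $v(\theta)+ry^\top b+rh_\mu^\top\pi^\star+o(r)$. It is also at least $v(\lambda)-r$. By (3),
$$
-y^\top(b+\xi(h))\le1+o(1).
$$
Since $u_0$ is interior to the convex cone $\mathcal T$, eventually $b+u_0+\xi(h)\in(1+\varepsilon)\mathcal K$. The sequence was arbitrary, which proves (a).

**Step 3: Part (b).** By compactness, it suffices to treat sequences $r\to0$, $\lambda\to\theta$ and $h\to h_\infty\in E$. Put $u=Aw+\xi(h_\infty)$, so that $u\in\operatorname{int}\mathcal T$ and $-y^\top u<1$.

Let $\pi'=\pi^\star(\lambda-rh)$, and let $x'\in\mathcal C$ be its cost under $\lambda-rh$. Then $\pi'\to\pi^\star$ and $x'\to x^\star$. Since $w\in\mathcal W$, eventually $\pi'+rw\in\Delta_K$.

The cost of $\pi'+rw$ under $\lambda$ is $x'+ru_r$, with $u_r\to u$. Choose $s>0$ with $x^\star+su\in\operatorname{int}\mathcal C$. Eventually $x'+su_r\in\mathcal C$, and convexity gives $x'+ru_r\in\mathcal C$.

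The vector $\mu-A^\top y$ is constant on the support of $\pi^\star$, so $\mu^\top w=y^\top Aw$. By (3), the reward of $\pi'+rw$ under $\lambda$ is
$$
v(\lambda-rh)+rh_\mu^\top\pi^\star+r\mu^\top w+o(r)=v(\lambda)+ry^\top u+o(r).
$$
This eventually exceeds $v(\lambda)-r$. ∎

## B The Lower Bound: Proof of Theorem 1

**Lemma 3.** Let $\nu$ be regular and $0<t<H_\delta(\nu)$. There are an integer $t_1$ and a number $R_0$ with the following property. For every $R\ge R_0$ and all small $r$, the average of
$$
z\mapsto\mathbb E_{\nu^z}[\min(r^2\tau_r,t_1)]
$$
over any axis-parallel cube of side $Rr$ containing $0$ is at least $t$.

*Proof.* Fix $t'\in(t,H_\delta)$. Choose $\varepsilon,\eta>0$ small and $t_1$ large, so that
$$
\bar p\big((1+\varepsilon)^2(t'+K\eta)\big)+t'/t_1<1-\delta. \tag{4}
$$

**Step 1: A local prior.** Let $c$ range over a bounded subset of $\mathbb R^{(1+d)\times K}$. All estimates below are uniform in $c$. Draw independent $g_a\sim\mathcal N(c_a,(\eta\Sigma_a)^{-1})$, conditioned on $|g|\le\ell=\log(1/r)$. Run the algorithm on $\nu^{rg}$, and interrupt it after $\lfloor t_1/r^2\rfloor$ pulls if it has not stopped. Its internal randomness is included in the history.

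Put $h_a=\Sigma_ag_a$. The mean of $\nu^{rg}$ is $\theta+rh+O(r^2|g|^2)$.

**Step 2: The posterior is almost Gaussian.** Suppose that arm $a$ was pulled $n_a/r^2$ times. Let $D_a$ be $r$ times the sum of its observations, each centred at $\theta_a$. The centred log-moment generating function of $\nu_a$ is $\frac12z_a^\top\Sigma_az_a+O(|z_a|^3)$. Whatever the sampling and stopping rules, the likelihood of $g$ is therefore proportional to
$$
\exp\Big(\sum_a\big(g_a^\top D_a-\tfrac12n_a\,g_a^\top\Sigma_ag_a\big)+O(r\ell^3)\Big).
$$
Up to a factor $1+o(1)$, the posterior is thus a Gaussian conditioned on $|g|\le\ell$. That Gaussian has independent columns, with covariances $((n_a+\eta)\Sigma_a)^{-1}$ and means $((n_a+\eta)\Sigma_a)^{-1}(D_a+\eta\Sigma_ac_a)$.

The variables $D_a$ are bounded in probability. Indeed, $g$ is bounded in probability, and for bounded $g$ the centred observations have mean $O(r)$ and bounded variance. Kolmogorov's maximal inequality applies to the first $t_1/r^2$ observations of each arm.

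The Gaussian thus has bounded covariance and a mean that is bounded in probability. Removing the conditioning changes it by $o(1)$ in expected total variation. Under the unconditioned Gaussian, $\xi(h)$ has covariance $V(n+\eta\mathbf 1)$.

**Step 3: Bounding the success probability.** Fix $M$, and suppose that $|g|\le M$ and that the algorithm stops in time with a good policy. By Lemma 2(a), applied with a larger constant, $b_r(\hat\pi)+\xi(h)\in(1+\varepsilon)\mathcal K$.

The vector $b_r(\hat\pi)$ is determined by the history. By (2), the Gaussian of Step 2 gives this inclusion probability at most $p((1+\varepsilon)^2(r^2\tau_r+K\eta))$.

Let $\bar t$ be the mean of $\min(r^2\tau_r,t_1)$ under the prior. Correctness, Markov's inequality and Jensen's inequality give
$$
1-\delta\le\bar t/t_1+\mathbb P(|g|>M)+\bar p\big((1+\varepsilon)^2(\bar t+K\eta)\big)+o(1).
$$
Take $M$ large and compare with (4). It follows that $\bar t>t'$ for all small $r$.

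**Step 4: From Gaussians to cubes.** Let $Q$ be a cube of side $R$ containing $0$. Average Step 3 over $c$ uniform in $Q$. Up to $o(1)$ in total variation, $g$ is then a uniform point of $Q$ plus an independent Gaussian whose law does not depend on $R$.

For $R\ge R_0$, this sum is within $(t'-t)/(2t_1)$ of the uniform law on $Q$ in total variation. The function being averaged takes values in $[0,t_1]$, so the lemma follows. ∎

Part (i) of Theorem 1 is immediate from Lemma 3.

**Proof of part (ii).** Let $O$ be a small cube centred at $0$, with dyadic side, on whose closure the tilts are instances. The map from $z$ to the mean of $\nu^z$ is a local diffeomorphism. By Lemma 1, $\nu^z$ is regular for almost every $z\in O$.

Fix an integer $t_1$ and put $f_j(z)=\mathbb E_{\nu^z}[\min(r_j^2\tau_{r_j},t_1)]$. The laws of the first $t_1/r_j^2$ pulls under $z$ and $z'$ have Kullback–Leibler divergence $O(|z-z'|^2/r_j^2)$. By Pinsker's inequality, $f_j$ is Lipschitz with constant $O(2^j)$.

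Give $O$ the uniform measure, and let $P_i$ denote averaging over dyadic cubes of side $2^{-i}$. Then $|f_j-P_{j+k}f_j|\le C2^{-k}$, where $C$ does not depend on $j$ or $k$.

For each fixed integer $s$, the functions $(P_{j+s}-P_{j+s-1})f_j$, indexed by large $j$, are bounded martingale differences. Their Cesàro means therefore tend to zero almost everywhere. Summing over $-k<s\le k$ gives
$$
\liminf_J\frac1J\sum_{j\le J}f_j(z)\ \ge\ \liminf_j\,P_{j-k}f_j(z)-C2^{-k}.
$$
For almost every $z$, this holds simultaneously for all integers $t_1$ and $k$.

Take such a $z$ with $\nu^z$ regular, and let $0<t<H_\delta(\nu^z)$. Tilts of $\nu^z$ are tilts of $\nu$. So Lemma 3, applied at $\nu^z$, gives a $t_1$ for which $\liminf_jP_{j-k}f_j(z)\ge t$ whenever $2^k\ge R_0$. Let $k\to\infty$, and then $t\uparrow H_\delta(\nu^z)$. ∎

## C Analysis of LACE: Proof of Theorem 3

Constants denoted $C$ depend only on $K$, $d$ and $B$.

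**Step 1: The safeguard.** By Chebyshev's inequality, the estimate in round $k$ errs by more than $r2^{-k}$ with probability at most $\delta2^{-k-1}$. So the safeguard fails with probability at most $\delta/2$.

Let $\pi^\circ$ be strictly feasible for $\theta$, and recall from Appendix A.2 that $v$ is Lipschitz near $\theta$. For small $c_1,c_2>0$ depending on $\theta$, the policy $(1-c_1r)\pi^\star(\theta)+c_1r\pi^\circ$ is good for all $\lambda$ within $c_2r$ of $\theta$.

So from some round $k_0(\theta)$ on, every accurate round stops. Rounds are independent, so round $k+1$ is reached with probability at most $\prod_{j=k_0}^k2^{-j}$. The expected number of pulls is therefore $O(r^{-2})$, with a constant depending on $\theta$ and $\delta$.

**Step 2: The pilot.** Call the pilot *accurate* if $|\tilde\theta-\theta|\le r^{1/4}$ and $|\tilde\Sigma_a-\Sigma_a|\le r^{1/4}$ for all $a$. By Chebyshev's inequality, it is inaccurate with probability at most $Cr^{1/2}$.

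**Step 3: Gaussian approximation.** Let $\varphi$ be $1$-Lipschitz. Replacing a normalised sum of $N$ centred observations by a Gaussian of the same covariance changes $\mathbb E\varphi$ by at most $CN^{-1/6}$.

To see this, convolve $\varphi$ with $\mathcal N(0,s^2I)$. This costs $Cs$ and bounds the third derivatives by $C/s^2$. Lindeberg's replacement argument then costs $Cs^{-2}N^{-1/2}$. Take $s=N^{-1/6}$.

Now fix an accurate pilot and a design, and put $h=(\theta-\hat\theta)/r$. Its column $a$ is such a normalised sum, multiplied by $(r^2\lceil n_a/r^2\rceil)^{-1/2}\le\sqrt\ell$. Moreover,
$$
|\tilde\Sigma_a^{1/2}-\Sigma_a^{1/2}|\le C|\tilde\Sigma_a-\Sigma_a|^{1/2}\le Cr^{1/8}.
$$
Replacing one column at a time gives
$$
|\mathbb E\varphi(h)-\mathbb E\varphi(G)|\le C\sqrt\ell\,r^{1/8}. \tag{5}
$$

**Step 4: Correctness.** With an accurate pilot, the choice $\lambda=\theta$ in the definition of $\mathcal B_w$ shows that the design succeeds whenever $h\notin\mathcal B_w$.

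The function $\min\{1,\ell\operatorname{dist}(\cdot,\mathcal B_w)\}$ is $\ell$-Lipschitz and vanishes on $\mathcal B_w$. By (5), the design succeeds with probability at least its score minus $C\ell^{3/2}r^{1/8}$. The total failure probability is thus at most
$$
Cr^{1/2}+\max\{\delta/2,\ \delta-1/\ell+C\ell^{3/2}r^{1/8}\}.
$$
Choose $r_0\le e^{-1}$ so that this is at most $\delta$ for all $r\le r_0$.

**Step 5: Sample complexity.** Let $\nu$ be regular and $t>H_\delta$. Then $\bar p(t)>1-\delta$. So some fixed, finitely supported distribution on pairs $(n,b)$ has mean budget $t$ and mean cap probability above $1-\delta$. By (1), we may replace each $b$ by $Aw$ with $w\in\mathcal W$.

The boundary of $\mathcal K$ has Gaussian measure zero. So for each pair we can choose a compact subset $E$ of the open set $\{h:Aw+\xi(h)\in\operatorname{int}\mathcal K\}$, such that the mean probability of $E$ under $\bigotimes_a\mathcal N(0,\Sigma_a/n_a)$ still exceeds $1-\delta$. Choose $\kappa>0$ so that the closed $2\kappa$-neighbourhood of each $E$ stays in its open set.

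Let $r$ be small and the pilot accurate. Every $\lambda$ in the definition of $\mathcal B_w$ is within $2r^{1/4}$ of $\theta$. By Lemma 2(b), the $2\kappa$-neighbourhood of $E$ is disjoint from $\mathcal B_w$. The score of $(n,w)$ is then at least $\mathbb P(\operatorname{dist}(G,E)\le\kappa)$. This is at least the probability of $E$ under the true covariances, minus $o(1)$.

Hence this lottery is certified, and LACE selects one of cost at most $t+r$. After an inaccurate pilot, the conditional expected number of pulls is $O(\ell/r^2)$. Therefore
$$
r^2\,\mathbb E_\nu[\tau_r]\le t+O(r)+O(\ell r^{1/2}).
$$
Let $r\to0$, and then $t\downarrow H_\delta$. ∎

## D Linear Constraints: Proof of Theorem 2

**Step 1: Reduction.** Here $V(n)=S\sum_a(\pi_a^\star)^2/n_a$. The scalar factor has infimum $1/t$, approached as $n\to t\pi^\star$. A smaller factor can only help, because $s\mathcal K\subseteq\mathcal K$ for $0\le s\le1$.

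Coordinates with $y_i=0$ can be given an arbitrarily large margin at no cost. Standardising the others gives
$$
p(t)=\sup_b\ \mathbb P\big(Z\le b,\ q^\top(b-Z)\le\alpha\big),\qquad\alpha=\sqrt t/\Lambda .
$$
Both $\max_i(Z_i-b_i)$ and $q^\top Z$ are $1$-Lipschitz functions of a standard Gaussian vector. We use the concentration bound $e^{-s^2/(2L^2)}$ for one-sided deviations of size $s$ of an $L$-Lipschitz function from its mean.

**Step 2: Upper bounds.** Fix $\varepsilon\in(0,1)$ and put $\beta=\sqrt{2\log(2/\varepsilon)}$. Adding a constant to all coordinates of $b$ does not change the objective defining $F$. So we can arrange $\mathbb E\max_i(Z_i-b_i)=-\beta$, with $q^\top b$ arbitrarily close to $F+\beta$.

Each of the events $Z\le b$ and $-q^\top Z\le\beta$ fails with probability at most $\varepsilon/2$. Hence $p(t)\ge1-\varepsilon$ whenever $\alpha>F+2\beta$. For $\varepsilon\le\delta$, use this budget with probability $(1-\delta)/(1-\varepsilon)$, and a negligible budget otherwise. This gives
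$$
H_\delta\le\frac{1-\delta}{1-\varepsilon}\,\Lambda^2(F+2\beta)^2. \tag{6}
$$

**Step 3: Lower bounds.** On the success event, $\max_i(Z_i-b_i)+q^\top(b-Z)\le\alpha$. The left side is $2$-Lipschitz and has mean at least $F$. So for $0<s<F$, we have $p(t)\le e^{-s^2/8}$ when $\alpha\le F-s$. It follows that, for all $t$,
$$
p(t)\le e^{-s^2/8}+\frac{t}{\Lambda^2(F-s)^2}.
$$
The right side is affine, so it also bounds $\bar p$. Thus
$$
H_\delta\ge(1-\delta-e^{-s^2/8})\,\Lambda^2(F-s)^2. \tag{7}
$$

Next, a success probability above $1/2$ forces $q^\top b\le\alpha$, and hence $b_i\le\alpha$ for some $i$. So $p(t)\le\Phi(\sqrt t/\Lambda)$, which is concave in $t$. This gives $H_\delta\ge\Lambda^2z_\delta^2$ for $\delta\le1/2$.

Part (i) follows from this bound, from (7) with $s=3$ when $F>3$, and from (6) with $\varepsilon=\delta$. For part (ii), let $F\to\infty$ in (6) and (7), and then let $\varepsilon\to0$ and $s\to\infty$.

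**Step 4: Independent costs.** For $b_i=\sqrt{2\log(1/q_i)}$,
$$
\mathbb E\max_i(Z_i-b_i)\le\sum_i\mathbb E(Z_i-b_i)_+\le\sum_ie^{-b_i^2/2}=1 .
$$
This proves the upper bound in (iii).

Conversely, shift an arbitrary $b$ so that $\mathbb E\max_i(Z_i-b_i)=-2$. Then $\mathbb P(Z\le b)\ge1/2$. Put $\varepsilon_i=1-\Phi(b_i)$. We have $b_i\ge0$, and independence gives $\sum_i\varepsilon_i\le1$. Since $\varepsilon_i\ge e^{-(b_i+2)^2/2}$,
$$
b_i+2\ge\sqrt{2\log(1/\varepsilon_i)}\ge\sqrt{2\log(1/q_i)}-\sqrt{2\varepsilon_i/q_i}.
$$
Average with weights $q_i$, and use $\sum_i\sqrt{q_i\varepsilon_i}\le1$. The objective $q^\top b-2$ is then at least $\sum_iq_i\sqrt{2\log(1/q_i)}-6$. ∎

## E Gaussian Instances: Proofs for Section 5

**Proof of Proposition 1.** Let $\varrho'<\varrho$. By (1), for some $w\in\mathcal W$ the closed ball of radius $\varrho'$ around $Aw$ lies in $\operatorname{int}\mathcal K$. Fix $M$ and $\eta\in(0,1)$. By Lemma 2(b), for small $r$ the policy $\pi^\star+rw$ is good for $\theta+rh$ whenever $|h|\le M$ and $|\xi(h)|\le\varrho'$.

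Take $\omega=(1-\eta)\pi^\star+\eta\mathbf 1/K$. By Jensen's inequality, every alternative $\theta+rh$ satisfies
$$
\sum_a\omega_a|h_a|^2\ge\min\{(1-\eta)\varrho'^2,\ \eta M^2/K\}.
$$
Letting $M\to\infty$, $\eta\to0$ and $\varrho'\uparrow\varrho$ gives $\limsup r^2T_r^\star\le2/\varrho^2$.

Now let $\varrho'>(1+\varepsilon)\varrho$. Consider the instances that add the same vector $ru$, with $|u|\le\varrho'$, to every cost column. By Lemma 2(a), for small $r$ no policy is good for all of them. Each has divergence at most $r^2\varrho'^2/2$ under every $\omega$. So $\liminf r^2T_r^\star\ge2/\varrho^2$. ∎

**The table.** The three inradii are $1/2$, $(1+m^{-1/2})^{-1}$ and $(1+\sqrt2)^{-1}$. The first two values of $H_\delta$ come from Corollary 1 and Theorem 2.

In the last row, $\mathcal K=\{|u'|\le-u_0\le1\}$, and the best covariance is $I/t$. A Gaussian gives a ball the most mass when they share a centre, so $p(t)\le\mathbb P(\chi_m^2\le t)$. This tends to $0$ for $t\le(1-\varepsilon)m$. For $t=(1+\varepsilon)m$, centring the Gaussian on the axis just inside the base of the cap gives $p(t)\to1$. Taking the concave majorant yields $H_\delta\sim(1-\delta)m$.

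**Proof of Proposition 2.** The construction combines Hodges' superefficiency with a chi-square test, as in Li (1989). Let $\theta$ be the mean of the fixed instance. Let $Aw$ be the centre of the largest ball in $\mathcal K$, and put $t=m^{3/4}$.

Pull arm $a$ exactly $\lceil t\pi_a^\star/r^2\rceil$ times; here $\pi^\star$ has full support. Put $\hat h=(\hat\theta-\theta)/r$. Recommend $\pi^\star+rw$ if
$$
|\hat h|\le M\qquad\text{and}\qquad t|\xi(\hat h)|^2\le d+t\varrho^2/8 .
$$
Otherwise run LACE with error probability $\delta/2$.

Let the true mean be $\theta+rh$, with $r$ small. There are three cases.

- If $|h|\le2M$ and $|\xi(h)|\le\varrho/2$, then $\pi^\star+rw$ is good by Lemma 2(b).
- If $|h|>2M$, the test passes with probability at most $\delta/2$, once $M=M(m)$ is large.
- If $|\xi(h)|>\varrho/2$, then up to a factor $1+o(1)$ the statistic $t|\xi(\hat h)|^2$ is chi-square with $d$ degrees of freedom and noncentrality at least $t\varrho^2/4$. Since $t/\sqrt d\to\infty$, Chebyshev's inequality bounds the probability of passing by $\delta/2$ for large $m$.

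So the algorithm is correct for large $m$ and small $r$. In all other cases, use LACE.

At $h=0$, the same inequality shows that the test fails with probability $o(1)$ as $m\to\infty$, provided $M(m)$ is large enough. The scaled expected cost is at most $t+o(1)H_{\delta/2}=o(m)$. ∎
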